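# Least Squares Problems with Prescribed Stationary Values

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how far a least squares problem with a quadratic constraint is determined by its stationary values. Let $V$ consist of $2n$ distinct complex numbers, closed under conjugation, of which $2r\ge2$ are real. Up to orthogonal transformations, exactly $r\,n^{n-r-1}$ quadratic functions on the unit sphere of $\mathbb R^n$ have the stationary values $V$. If the real members are positive, then up to congruence exactly $2^r(r+1)(n+1)^{n-r-1}$ pairs of a central quadric and a point have $V$ as their stationary squared distances. For $r=n$ the function on the sphere is unique. For real values in a fixed interval it depends on them Hölder continuously, with exponent $1/3$ and a constant independent of $n$. This exponent is best possible for every $n\ge3$.

*Subject Classifications:* 65F18, 90C20, 14P05, 05C30.

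## 1. Introduction

Let $H$ be a real symmetric $n\times n$ matrix, $g$ and $p$ real $n$-vectors, and $a_1,\dots,a_n$ nonzero real numbers. The norm is Euclidean. We study the two problems

$$f(x)=x^THx-2g^Tx=\min\quad\text{subject to}\quad\|x\|=1,\tag{1.1}$$

$$\|x-p\|^2=\min\quad\text{subject to}\quad\sum_i x_i^2/a_i=1.\tag{1.2}$$

With $H=A^TA+\|b\|^2I$ and $g=A^Tb$, the first is the problem $\|Ax-b\|^2=\min$ on the sphere, treated by Gander [9, Sect. 8]. The second asks for the distance from a point to a central quadric. For an ellipsoid it is the minimum norm problem of [9, Sect. 9].

Gander's Theorems 1 and 2 compare the values of the objective at two solutions of the normal equations. Here we turn the question around. *Which lists of stationary values occur, how many problems share a list, and how accurately does the list determine the problem?* For $g=0$ the stationary values of (1.1) are the eigenvalues of $H$, and the answers are classical. In general there are $2n$ values, and the problem has $2n$ parameters after an orthogonal transformation.

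For $2n$ distinct values we count the problems exactly (Theorems 1 and 2). For example, any $2n$ distinct positive numbers are the lengths of the normals from a point to an ellipsoid in exactly two ways, once with the point inside and once with it outside. For $2n$ distinct real values we prove a sharp stability estimate for (1.1) that is uniform in the dimension (Theorem 3). The counts and the estimate appear to be new. The case $r=n$ of Theorem 2 is known in substance in another setting, as explained in Sect. 5.

## 2. The Normal Equations and Some Assumptions

Two problems (1.1) are *equivalent* if their objectives agree on the sphere after an orthogonal change of variables. Two problems (1.2) are equivalent if an isometry carries the quadric and point of one to those of the other. Equivalent problems are counted once, so we may take $H=\operatorname{diag}(\mu_1,\dots,\mu_n)$ with $\mu_1\le\dots\le\mu_n$ and $g_i\ge0$.

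Let $z$ be the negative of the Lagrange multiplier. The normal equations are, respectively,

$$(\mu_i-z)x_i=g_i,\qquad \sum x_i^2=1,\tag{2.1}$$

$$(a_i-z)x_i=a_ip_i,\qquad \sum x_i^2/a_i=1.\tag{2.2}$$

The *stationary values* are the values of $f(x)$, or of $\sum(x_i-p_i)^2$, at the complex solutions. At a solution these equal $z-g^Tx$ and $z(1-\sum x_ip_i/a_i)$. They are therefore given by the *dual functions*

$$\phi(z)=z+\sum_i\frac{g_i^2}{z-\mu_i},\qquad R(z)=z\Big(1+\sum_i\frac{p_i^2}{z-a_i}\Big),\tag{2.3}$$

where terms with zero numerator are omitted. If $z$ differs from all $\mu_i$, or from all $a_i$, the constraint becomes $\phi'(z)=0$, or $R'(z)=0$.

We prescribe the set $V$ of stationary values as follows.

*Assumption 1.* $V$ has $2n$ distinct members and is closed under conjugation. Its real members are $v_1<\dots<v_{2r}$, with $1\le r\le n$.

*Assumption 2.* $v_1>0$.

For (1.1) the second assumption is no restriction, since we may add a multiple of $I$ to $H$.

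Suppose that $\phi$ has $m$ finite poles. A multiplier is then one of at most $2m$ zeros of $\phi'$, or one of at most $n-m$ numbers $\mu_i$ that are not poles. So Assumption 1 forces $m=n$, and the same argument applies to $R$. Our task is therefore to count the functions (2.3) that have $n$ distinct finite poles and the critical values $V$. Such a function has degree $n+1$, and exactly one critical point lies over each member of $V$. This point is simple, and it is real if and only if its value is real.

## 3. Rational Functions and Trees

In this section and the next, Assumptions 1 and 2 hold. We use the classical description of a rational function by its sheets. Real rational functions with prescribed critical values were encoded by diagrams in [11, 13]. There no signs are imposed on the residues, and the main point here is to translate the positivity of the $p_i^2$ into a condition that can be counted.

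Put $I_j=[v_{2j-1},v_{2j}]$ for $j\le r$. Join the nonreal conjugate pairs of $V$ by disjoint simple arcs $I_{r+1},\dots,I_n$. Each arc is to be symmetric about the real axis and to meet it once, to the right of $v_{2r}$. Let $\Omega$ be the Riemann sphere cut along $I_1,\dots,I_n$, and let $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$.

Let $T$ be a tree with $n+1$ vertices whose edges are labelled $1,\dots,n$. Take one copy of $\Omega$, called a *sheet*, for each vertex. Glue the two sheets at the ends of edge $j$ crosswise along $I_j$, and close this cut on all other sheets. We obtain a connected surface $S_T$ and a covering $\pi$ of the sphere of degree $n+1$, simply branched over $V$. By the Riemann–Hurwitz formula, $S_T$ has genus zero.

Conjugation on every sheet defines an antiholomorphic involution $\sigma$. It fixes all points over $\hat{\mathbb R}\setminus(I_1\cup\dots\cup I_r)$. Hence there are coordinates on $S_T$ in which $\sigma$ is conjugation and $\pi$ is a real rational function. The fixed set $\mathcal C$ of $\sigma$ is a circle. The critical points on $\mathcal C$ are the points $z_1,\dots,z_{2r}$ over $v_1,\dots,v_{2r}$.

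**Lemma 1.** *Let $R$ be a real rational function of degree $n+1$ with critical values $V$. Suppose that $R^{-1}(v)\subset\hat{\mathbb R}$ for all $v\in\hat{\mathbb R}\setminus(I_1\cup\dots\cup I_r)$. Then $R$, together with conjugation, is isomorphic to $(\pi,\sigma)$ for exactly one labelled tree $T$.*

*Proof.* Surround one cut by a symmetric Jordan curve that meets the real axis twice. Any lift of its upper half joins two real points, and so forms a closed lift together with its mirror image. Thus the monodromy around every cut is trivial, and $R^{-1}(\Omega)$ splits into $n+1$ sheets.

The two ends of a cut must then exchange the same two sheets, which we join by an edge. The resulting graph is connected and has $n$ edges, so it is a tree. Conjugation preserves each sheet, because it fixes the point over $-1$. Uniqueness holds because an isomorphism of coverings permutes the sheets. □

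For a vertex $e$, let $N_e\subset\mathcal C$ be the arc of its sheet over $[-\infty,0]$. Orient $\mathcal C$. Give $e$ and $N_e$ the sign plus if $\pi$ increases along $N_e$, and minus otherwise.

The part of the sheet over the upper half plane is connected and misses $\mathcal C$. The sign tells us in which of the two hemispheres bounded by $\mathcal C$ it lies. Without meeting $\mathcal C$, we can cross a cut $I_j$ with $j\le r$ from the upper part of one sheet to the lower part of the other. We can cross a cut with $j>r$ from upper part to upper part. Therefore:

$$\text{edges }1,\dots,r\text{ join opposite signs, and the other edges join equal signs.}\tag{3.1}$$

A tree with signs satisfying (3.1) is called *signed*. The two ways of signing a tree correspond to the two orientations of $\mathcal C$.

We call $T$ a *chain tree* if edges $j$ and $j+1$ have a common vertex for $1\le j<r$. Equivalently, for each such $j$ an arc of $\mathcal C$ over $[v_{2j},v_{2j+1}]$ joins $z_{2j}$ to $z_{2j+1}$. The $n+1$ components of $\mathcal C\setminus\bigcup N_e$ will be called *spaces*.

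**Lemma 2.** *For a signed chain tree there are a space $P$ joining two poles of $\pi$ and a space $Z$ joining two zeros with the following property. Along $\mathcal C$ we meet first $P$, then all plus arcs, then $Z$, and then all minus arcs. Both signs occur.*

*Proof.* The direction of $\pi$ along $\mathcal C$ reverses exactly at the $z_k$. So two consecutive arcs $N_e$ have opposite signs exactly when the space between them contains an odd number of the $z_k$.

From $z_1$ the function decreases to $0$ in both directions without meeting another critical point. From $z_{2r}$ it increases to $\infty$ in the same way. This gives $Z$ and $P$. By the chain property, the remaining critical points fall into pairs $z_{2j},z_{2j+1}$ lying in a common space. Hence the sign changes only across $Z$ and $P$. A plus arc runs from a pole to a zero, so the plus arcs follow $P$. □

## 4. The Number of Quadrics

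The stationary values of (1.2) are the roots of the distance polynomial, whose computation and structure are studied in [12, 16]. Ottaviani and Sodomaco observe that the polynomials belonging to all points $p$ determine a real variety [12, Prop. 2.8]. The next theorem says what the polynomial at a single, unknown point determines about a central quadric.

**Theorem 1.** *Under Assumptions 1 and 2, exactly*

$$2^r(r+1)(n+1)^{n-r-1}$$

*problems (1.2) have the stationary values $V$. In exactly $2r\,n^{n-r-1}$ of them the quadric is an ellipsoid. In both counts, half of the problems have $\sum p_i^2/a_i<1$ and half have $\sum p_i^2/a_i>1$. If $r=n$, there are $2^n$ problems, and $2\binom{n-1}{q-1}$ of them have exactly $q$ positive $a_i$.*

*Proof.* (i) *Every problem gives a signed chain tree.* For real $v\ne0$ the solutions of $R(z)=v$ are the zeros of

$$F_v(z)=1+\sum_i\frac{p_i^2}{z-a_i}-\frac vz,$$

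and at such a zero $R'(z)=zF_v'(z)$. If $v<0$, all residues are positive. Then all $n+1$ zeros are real, and at each of them

$$zR'(z)<0.\tag{4.1}$$

Now let $v>0$. The poles of $F_v$ divide $\hat{\mathbb R}$ into $n+1$ arcs. On the $n-1$ arcs that do not end at $0$, the function runs from $+\infty$ to $-\infty$. On each of the other two it has the same infinite limit at both ends. So for $v\notin V$ the number of real zeros is $n-1$ or $n+1$. This number changes by two at each $v_k$ and nowhere else on $\hat{\mathbb R}$. It is therefore $n+1$ outside $I_1,\dots,I_r$, and Lemma 1 yields a tree. We sign it using the usual orientation of $\hat{\mathbb R}$.

Let $v_{2j}<v<v_{2j+1}$. The $n+1$ zeros of $F_v$ are real and simple, and the downward crossings exceed the upward ones by $n-1$. Hence exactly one zero $\zeta(v)$ satisfies $\zeta R'(\zeta)>0$. (This is the zero of nonpositive type studied in [14].) Neither $z$ nor $R'(z)$ vanishes along a branch of solutions, so $\zeta(v)$ is one continuous branch.

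On the two branches that end at $z_{2j}\ne0$, the derivative $R'$ has opposite signs. So one of them is $\zeta$. The same holds at $z_{2j+1}$. Thus the tree is a chain tree.

By (4.1), the plus arcs lie in $z\le0$ and the minus arcs in $z\ge0$. Moreover $R(z)/z\to1$ as $z\to\infty$. Consequently

$$z=\infty\text{ is the terminal point of }P,\qquad z=0\text{ is one of the two ends of }Z.\tag{4.2}$$

(ii) *Every signed chain tree arises from exactly two problems.* Given the tree, choose a coordinate $z$ that is real on $\mathcal C$, increases along $\mathcal C$, satisfies (4.2), and is scaled so that $\pi(z)/z\to1$. There are exactly two such coordinates, one for each end of $Z$. In either of them,

$$\pi(z)=z\Big(1+\sum_{i=1}^n\frac{w_i}{z-a_i}\Big)$$

with real $w_i$ and distinct nonzero real $a_i$.

By Lemma 2, the finite poles on plus arcs are negative and those on minus arcs are positive. Near $a_i$ we have $\pi'(z)\sim-a_iw_i/(z-a_i)^2$, so $w_i>0$ in both cases. Hence $\pi$ is the dual function of a problem (1.2) with $p_i^2=w_i$. The number of positive $a_i$ equals the number of minus vertices.

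Finally, $\pi'(0)=1-\sum p_i^2/a_i$ is positive for one end of $Z$ and negative for the other. So the two problems differ. By (4.2) there are no others.

(iii) *Counting.* Edge 1 has a plus end and a minus end. For $1\le j<r$, edge $j+1$ is attached to the plus or the minus end of edge $j$. Its other vertex is new, since $T$ has no cycle. This gives $2^{r-1}$ different signed subtrees, each with $r+1$ distinguishable vertices.

The other $n-r$ edges form a forest rooted at these vertices, and their signs are forced by (3.1). Name each remaining vertex by the edge that leads from it towards its root. By Cayley's formula [5, 15], there are $k\,m^{m-k-1}$ forests on $m$ named vertices with $k$ specified roots. So the number of signed chain trees is $2^{r-1}(r+1)(n+1)^{n-r-1}$.

An ellipsoid corresponds to a tree with a single plus vertex. Then edges $1,\dots,r$ all meet at that vertex, and the rest is a forest on $n$ vertices with $r$ roots. There are $r\,n^{n-r-1}$ of these.

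If $r=n$, a tree has $q$ minus vertices exactly when $q-1$ of the $n-1$ attachments are made at the plus end. Doubling these numbers proves the theorem. □

## 5. The Problem on the Sphere

**Theorem 2.** *Under Assumption 1, exactly $r\,n^{n-r-1}$ problems (1.1) have the stationary values $V$. In particular, any $2n$ distinct real numbers are the stationary values of exactly one problem.*

*Proof.* We may assume that $v_1>0$. If all $a_i>0$, then $R(z-\|p\|^2)$ is a function $\phi$ with $\mu_i=a_i+\|p\|^2$ and $g_i^2=a_ip_i^2$.

Conversely, let $\phi$ have the critical values $V$. On $(-\infty,\mu_1)$ it is strictly concave and tends to $-\infty$ at both ends. Its maximum there belongs to $V$ and is positive. So it has exactly two zeros $\xi<\mu_1$. For each of them, $\phi(z+\xi)$ is a function $R$ with

$$a_i=\mu_i-\xi>0,\qquad p_i^2=g_i^2/a_i,\qquad \|p\|^2=\xi.$$

Thus the ellipsoids of Theorem 1 correspond two to one to the problems (1.1). □

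The proof also shows that for $v_1>0$ each of these problems has the form $\|Ax-b\|^2=\min$, with $A=\operatorname{diag}(\sqrt{a_i})$ and $b=p$.

For $r=n$ the tree is a star. The corresponding surface is familiar from Angelesco systems of multiple orthogonal polynomials, where $\mu_i$ and $g_i^2$ appear as limits of recurrence coefficients [1, 2]. As a statement about rational functions, the last sentence of Theorem 2 is essentially contained in that theory and in the realization theorem of [13]. It is an analogue of Davis's theorem on polynomials with prescribed extrema [7].

From now on $r=n$. The derivative $\phi'=1-\sum g_i^2/(z-\mu_i)^2$ is strictly concave between its poles. Its $2n$ real zeros therefore satisfy

$$z_1<\mu_1<z_2<z_3<\mu_2<z_4<\dots<\mu_n<z_{2n}.\tag{5.1}$$

For the corresponding stationary points $x^{(k)}$, Gander's identity [9, Theorem 1] reads

$$\phi(z_k)-\phi(z_l)=\tfrac12(z_k-z_l)\,\|x^{(k)}-x^{(l)}\|^2.$$

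So the values are distinct and $v_k=\phi(z_k)$, in agreement with Forsythe and Golub [8]. From (2.3) we also have $v_1<z_1$ and $z_{2n}<v_{2n}$. Put $c_k=1/\phi''(z_k)$, so that $c_{2j-1}<0<c_{2j}$.

Let the data vary smoothly, and let a dot denote the derivative with respect to the parameter. Then $\dot v_k=\dot\phi(z_k)$. The quotient $\dot\phi/\phi'$ vanishes at infinity and has at most simple poles, located at the $z_k$. Hence

$$\dot\phi(z)=\phi'(z)\sum_k\frac{c_k\dot v_k}{z-z_k},\tag{5.2}$$

a variational formula of a known type (cf. [10]). Comparing the principal parts at $\mu_i$, and using $\phi'(z_k)=0$ for the last equation, we get

$$\dot\mu_i=\sum_k\frac{c_k\dot v_k}{z_k-\mu_i},\qquad \frac{2\dot g_i}{g_i}=\sum_k\frac{c_k\dot v_k}{(z_k-\mu_i)^2},\qquad \big(\|g\|^2\big)^{\displaystyle\cdot}=\sum_kc_k\dot v_k.\tag{5.3}$$

In particular the Jacobian of $(\mu,g)\mapsto v$ is nonsingular. By Theorem 2 this map is a diffeomorphism from the open set of data satisfying (5.1) onto the convex cone $v_1<\dots<v_{2n}$.

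## 6. Bounds for the Derivatives

We call the intervals $I_j=[v_{2j-1},v_{2j}]$ *bands*. Let $0<G\le L$ be numbers such that $v_{2n}-v_1\le L$ and any two bands are at least $G$ apart. The bands themselves may be arbitrarily short. Put

$$t=\tfrac12(G/L)^{1/3}\le\tfrac12.$$

The set where $\phi'\ge0$ consists of the intervals $J_0=(-\infty,z_1]$, $J_n=[z_{2n},\infty)$ and $J_j=[z_{2j},z_{2j+1}]$ for $1\le j<n$. Let $\ell_j$ be the length of $J_j$ and $M_j$ the supremum of $\phi'$ on it. Then $M_0=M_n=1$, and

$$M_j\le1,\qquad M_j\ell_j\ge v_{2j+1}-v_{2j}\ge G\qquad(1\le j<n).\tag{6.1}$$

**Lemma 3.** *The set of real $z$ with $0\le\phi'(z)\le t^2$ has length at most $2tL$. Moreover $M_j\ge t^2$ for all $j$.*

*Proof.* We factor $\phi'=h_1h_2$, where

$$h_1=\prod_i\frac{z-z_{2i-1}}{z-\mu_i},\qquad h_2=\prod_i\frac{z-z_{2i}}{z-\mu_i}.$$

Both factors are nonnegative on the $J_j$. So on the set in question one of them lies in $[0,t]$.

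By (5.1), $h_1=1+\sum\alpha_i/(z-\mu_i)$ with $\alpha_i>0$ and $\sum\alpha_i=\sum(\mu_i-z_{2i-1})$. We now use an argument of Boole [4]. For $s<1$ the $n$ roots of $h_1=s$ have the sum $\sum\mu_i-(1-s)^{-1}\sum\alpha_i$. Since $h_1$ decreases between its poles, the set $\{0\le h_1\le t\}$ has length $\frac t{1-t}\sum(\mu_i-z_{2i-1})$. In the same way, $\{0\le h_2\le t\}$ has length $\frac t{1-t}\sum(z_{2i}-\mu_i)$. The total is at most $2tL$.

If $M_j<t^2$, then $\ell_j\le2tL$. But then (6.1) gives $G\le2t^3L=G/4$, which is impossible. □

**Lemma 4.** *For every $i$,*

$$\sum_k|c_k|\le8L\,(L/G)^{1/3},\qquad \sum_k\frac{|c_k|}{|z_k-\mu_i|}\le48\,(L/G)^{2/3}.$$

*Proof.* Let $z_k$ be an end of $J_j$. By concavity, $\phi'(z)\le|z-z_k|/|c_k|$ on $J_j$. Hence

$$\ell_j\ge M_j|c_k|\ge t^2|c_k|,\tag{6.2}$$

and $0\le\phi'\le t^2$ on the subinterval of $J_j$ of length $t^2|c_k|$ that adjoins $z_k$. No point lies in more than two of these subintervals. Lemma 3 therefore gives $\sum|c_k|\le4L/t$, which is the first inequality.

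Next we show that

$$\frac{|c_k|}{|z_k-\mu_i|}\le\frac1{M_{j-1}}+\frac1{M_j}\qquad\text{for }k=2j-1,\ 2j.\tag{6.3}$$

By symmetry it is enough to treat $k=2j$. For $i>j$ we have $\mu_i-z_k>\ell_j$, and (6.2) suffices. Among $i\le j$ the worst case is $i=j$. Put

$$h(z)=\phi'(z)+\frac{g_j^2}{(z-\mu_j)^2}.\tag{6.4}$$

This function is concave on $(\mu_{j-1},\mu_{j+1})$, where $\mu_0=-\infty$ and $\mu_{n+1}=\infty$. Write $\rho=z_k-\mu_j$, $\beta=h(z_k)=g_j^2/\rho^2$ and $\gamma=\rho h'(z_k)$. Then $\rho/c_k=2\beta+\gamma>0$. There are two cases.

a) $\gamma\ge0$. Then $\phi'\le h\le\beta$ on $J_{j-1}$, so $M_{j-1}\le2\beta+\gamma$.

b) $\gamma<0$. At a point $z_k+s\rho$ of $J_j$ we have

$$\phi'\le\beta+\gamma s-\beta(1+s)^{-2}.$$

The right hand side is at most $(2\beta+\gamma)s$ for $0\le s\le1$, and at most $\beta+\gamma$ for $s\ge1$. So $M_j\le2\beta+\gamma$.

This proves (6.3). Now put $D=2tL$. The terms of the second sum with $|z_k-\mu_i|>D$ contribute at most $4L/(tD)=2/t^2$.

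To the other terms we apply (6.3), in which each $1/M_j$ is used at most four times. With at most two exceptions, the intervals $J_j$ that occur lie inside $[\mu_i-D,\mu_i+D]$. For these we use $1/M_j\le\ell_j/G$, and for the exceptions $1/M_j\le1/t^2$. As $G=8t^3L$, the contribution is at most

$$4\,(2D/G+2/t^2)=10/t^2.$$

The total is $12/t^2=48(L/G)^{2/3}$. □

In the next section bands will be allowed to disappear. The following lemma shows that the remaining data stay continuous when this happens. For a family of problems with two bands, such a limit was studied in [3].

**Lemma 5.** *Let a sequence of lists $v$ converge, with $G$ and $L$ fixed. Then $g_j\to0$ for each band that shrinks to a point. For the other bands, $\mu_j$ and $g_j$ converge to the data of the smaller problem that Theorem 2 assigns to the limiting bands of positive length.*

*Proof.* The concave function (6.4) is at most 1. By Lemma 3 it is at least $t^2$ somewhere in each of $J_{j-1}$ and $J_j$. Hence $t^2\le h\le1$ on $[z_{2j-1},z_{2j}]$. At the two ends of this interval it follows that their distances $\rho_\pm$ from $\mu_j$ satisfy $g_j\le\rho_\pm\le g_j/t$. Since

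$$v_{2j}-v_{2j-1}=\int_{z_{2j-1}}^{z_{2j}}h\,dz+\frac{g_j^2}{\rho_-}+\frac{g_j^2}{\rho_+},$$

we obtain $2t\,g_j\le v_{2j}-v_{2j-1}\le4g_j/t$. So $g_j\to0$ for the vanishing bands, while $g_j$ is bounded below for the others.

All $\mu_j$, $g_j$ and $z_k$ are bounded, so consider any subsequence along which they converge. By (6.1) we have $\ell_j\ge G$. Hence the $z_k$ of the surviving bands stay apart from each other and from all poles. Their limits are critical points of the limit of $\phi$, with the required values. The uniqueness in Theorem 2 identifies this limit. □

## 7. Stability

The bounds of Lemma 4 blow up as $G\to0$, but they are integrable. This leads to an estimate that needs no separation of the values.

**Theorem 3.** *Let $f$ and $\tilde f$ be the objectives of two problems (1.1) in $\mathbb R^n$, each with $2n$ distinct real stationary values. Suppose that all these values lie in an interval of length $L$, and put $\delta=\max_k|v_k-\tilde v_k|$. Then, with the normalization of Sect. 2,*

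$$\max_i|\mu_i-\tilde\mu_i|\le432\,L^{2/3}\delta^{1/3},\qquad\|g-\tilde g\|\le9\,L^{2/3}\delta^{1/3}.$$

*Consequently there is an orthogonal matrix $Q$ such that*

$$\max_{\|x\|=1}|f(x)-\tilde f(Qx)|\le450\,L^{2/3}\delta^{1/3}.\tag{7.1}$$

*For $n\ge3$ and $L=14$, no bound $C\delta^\theta$ with $\theta>1/3$ can replace the right hand side of (7.1), even if $C$ depends on $n$.*

*Proof.* By Theorem 2 we may assume that $0<\delta\le L$. Fix $i\in\{0,1,\dots,n\}$ and define

$$u_{2j-1}=v_{2j-1}+\delta,\qquad u_{2j}=v_{2j}-\delta\qquad(j\ne i).$$

If $i\ge1$, put also $u_{2i-1}=v_{2i-1}$ and $u_{2i}=v_{2i}$. Consider the two paths

$$(1-\tau)v+\tau u,\qquad(1-\tau)\tilde v+\tau u,\qquad0\le\tau\le1.$$

On each path we discard a band as soon as its length reaches zero. Both paths end with the same family of bands.

On both paths every band $j\ne i$ shrinks. Band $i$ is never discarded and stays in the given interval of length $L$. The end points move with speed at most $\delta$ on the first path and at most $2\delta$ on the second. For $j<l$ we have $u_{2l-1}-u_{2j}\ge\delta$. So at time $\tau$ any two remaining bands are at least $G=\tau\delta$ apart.

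By Lemma 5, the data of the remaining bands are continuous in $\tau$. They are smooth except at finitely many times. Lemma 4 applies on each smooth piece, since its constants do not depend on the number of bands.

For $i\ge1$, integrating (5.3) along both paths gives

$$|\mu_i-\tilde\mu_i|\le(\delta+2\delta)\int_0^148\Big(\frac L{\tau\delta}\Big)^{2/3}d\tau=432\,L^{2/3}\delta^{1/3}.$$

Now take $i=0$, and set $g_j=0$ for discarded bands. All bands shrink, so $c_k\dot v_k\le0$ for every $k$. By (5.3), each $g_j$ decreases along both paths to a common final value $g_j^*\ge0$. Therefore

$$\|g-g^*\|^2\le\|g\|^2-\|g^*\|^2\le\delta\int_0^18L\Big(\frac L{\tau\delta}\Big)^{1/3}d\tau=12\,L^{4/3}\delta^{2/3}.$$

For $\tilde g$ the same holds with 24 in place of 12. Since $\sqrt{12}+\sqrt{24}<9$, the second estimate follows. The two estimates together give (7.1).

It remains to show that the exponent is sharp. For $0<\varepsilon<1/2$ let

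$$\phi_0(z)=z+\frac{(1-\varepsilon^2)z}{z^2-1},\qquad \phi_0'(z)=1-(1-\varepsilon^2)\frac{1+z^2}{(1-z^2)^2}.$$

This dual function has four simple real critical points. On $[0,\varepsilon/2]$ we have $0<\phi_0'\le\varepsilon^2$, and on $[3,4]$ we have $\phi_0'>0$.

Form $\phi$ by adding $\kappa/z$ to $\phi_0$, and $\tilde\phi$ by adding $\kappa/(z-\varepsilon/2)$. If $n>3$, add to both functions $n-3$ further terms $\kappa/(z-\nu)$ with distinct fixed $\nu\in[3,4]$.

As $\kappa\downarrow0$, each new pole produces two real critical points at distance $O(\sqrt\kappa)$ from it. Their values tend to the value of $\phi_0$ at that pole. The other four critical values tend to those of $\phi_0$. Since $0<\phi_0(\varepsilon/2)-\phi_0(0)\le\varepsilon^3/2$, we have $\delta\le\varepsilon^3$ for small $\kappa$. All values lie in $[-7,7]$, because $\|H\|\le4$ and $\|g\|\le3/2$.

On the other hand, $\tilde\mu_2-\mu_2=\varepsilon/2$. Taking even parts and applying Weyl's inequality, we see that the left hand side of (7.1) is at least $\|H-Q^T\tilde HQ\|\ge\varepsilon/2$ for every $Q$. Letting $\varepsilon\to0$ completes the proof. □

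## 8. Examples

*Example 1.* Let $V=\{4\pm\frac12,\ 4\pm\frac43\sqrt6\}$. The function

$$f(x)=(4-\sqrt3)x_1^2+(4+\sqrt3)x_2^2-\sqrt2\,(x_1+x_2)$$

has the dual function $\phi(z)=z+(z-4)/((z-4)^2-3)$. Its critical points are $4\pm1$ and $4\pm\sqrt6$, and its critical values form the set $V$. By Theorem 2, every quadratic function on the circle with these values is equivalent to $f$.

The zeros of $\phi$ to the left of $\mu_1$ are $2$ and $3-\sqrt7$. They give the two ellipses

$$a_{1,2}=2\mp\sqrt3\quad(p\text{ outside}),\qquad a_{1,2}=1+\sqrt7\mp\sqrt3\quad(p\text{ inside}),$$

with $p_i^2=1/(2a_i)$ in both cases. Exactly two hyperbolas, each with a suitable point, have the same four normal lengths.

*Example 2.* For $n=3$, sorting the signed chain trees by their number of minus vertices gives the following numbers of problems (1.2).

| Real members of $V$ | Ellipsoids | Hyperboloids of one sheet | Hyperboloids of two sheets | Total |
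|---|---|---|---|---|
| 6 | 2 | 4 | 2 | 8 |
| 4 | 4 | 4 | 4 | 12 |
| 2 | 6 | 4 | 6 | 16 |

## 9. Final Remarks

For $r=n$, the equations (5.3) give a way to construct the problem from its values. One starts from any problem with $2n$ distinct real values and integrates along the segment from its list to the desired one. The segment stays in the cone $v_1<\dots<v_{2n}$, so the solution meets no singularity.

The function $\phi$ also governs the free convolution of an atomic measure with a semicircle law, where Biane [6] proved a cube root bound for the density. That is a regularity statement about one measure. Theorem 3 instead compares two sets of data, knowing only their critical values.

We have not counted the problems with repeated stationary values, and Theorem 3 does not cover nonreal values. Its constants have not been optimized, and we do not claim that its exponent is sharp for $n=2$.
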